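# Tight integrality gaps for packing programs with few row types or low dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baveja and Srinivasan proved that column-restricted packing programs with entries in $[0,1]$, capacities at least 1 and column sums at most $t$ have integrality gap $O(t)$. We determine the cost of relaxing column-restriction. If the nonzero entries of a column may depend on which of $r$ *types* the row has, the worst-case gap is $(2^{r+1}+o(1))t$ for fixed $r$ and growing $t$. It is $\Theta(r^{\lfloor t\rfloor})$ for fixed $t\ge 1$ and growing $r$. If the nonzero entries are copied from a $[0,1]$-matrix whose columns lie in an $r$-dimensional affine space, the gap is $(2^{r+2}+o(1))t$ for fixed $r$. For sufficiently large $t\ge 2r$, no polynomial-time algorithm improves on the order $2^rt$, unless NP $\subseteq$ BPP.

*Keywords:* Approximation algorithms; Packing; Integer programming; Integrality gaps; Convex geometry

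## 1. Introduction

Write $[n]=\{1,\dots,n\}$. By a *program* we mean the problem of maximizing $w^{\mathrm T}x$ over $x\in\{0,1\}^n$ subject to $Ax\le b$, where $w\ge0$ and $A$ has entries in $[0,1]$. We also allow *choice constraints*: the columns are partitioned into groups, and at most one column per group may be selected. These model the alternative paths of a routing request. Throughout, $t\ge1$ is an upper bound on the column sums of $A$, and $B\ge1$ is a lower bound on the capacities $b_i$. The *gap* is $y^*/\mathrm{OPT}$, where $y^*$ is the optimum of the linear programming (LP) relaxation and OPT is the integer optimum.

A program is *column-restricted* if the nonzero entries in each column are equal [13]. Baveja and Srinivasan [3, Theorem 3.1(i)] showed that such programs have gap $O(t^{1/\lfloor B\rfloor})$. Earlier bounds used the maximum number $d$ of nonzeros in a column, which can be far larger than $t$. One of their applications is file replication: a selected file is stored on a prescribed set of servers, and takes the same space on each.

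Suppose instead that servers come in several kinds, and that the space a file needs depends on the kind. We consider two relaxations, whose analogues are familiar in scheduling [4,5].

(a) A program has *$r$ types* if every row $i$ has a type $l(i)\in[r]$, every column $j$ has a size vector $v_j\in[0,1]^r$, and $A_{ij}\in\{0,v_{j,l(i)}\}$. One type means column-restricted.

(b) A program has *dimension $r$* if there are points $v_j\in\mathbb R^r$ and affine functions $u_i$ such that $u_i(v_j)\in[0,1]$ and $A_{ij}\in\{0,u_i(v_j)\}$ for all $i,j$.

Thus (a) is the case of (b) in which every $u_i$ is a coordinate function. Requiring $u_i(v_j)\le1$ even where $A_{ij}=0$ is the usual no-bottleneck assumption. Without it, the staircase $A_{ij}=2^{j-i}$, $j\le i$, of [6] has unbounded gap with $r=1$ and $t=2$. Let $G_{\rm typ}(r,t,B)\le G_{\rm dim}(r,t,B)$ be the suprema of the gap over classes (a) and (b).

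Earlier work settles much about the two extremes, one type and arbitrary matrices. Bansal et al. [2] obtained the tight bound $O(d^{1/\lfloor B\rfloor})$ for arbitrary matrices, so bounds in terms of $d$ do not need column-restriction. They also observed that for $B=1$ the gap can be $n/2$ with $t=2$. Chekuri, Quanrud and Torres [7] showed that this case is as hard as maximum independent set. For arbitrary matrices they proved the bounds $O(t^{1/(B-1)})$ for $B\ge2$ and $O(t/(B-1)^2)$ for $1<B<2$. For column-restricted programs, Parekh [16] proved an asymptotically tight bound of $2d$. Hardness of order $t$ follows from that of set packing [14,10]. We know of no earlier study of the classes between these extremes.

We show that at $B=1$ each further type or dimension asymptotically doubles the gap. For fixed $r\ge 1$ and $t\to\infty$,
$$G_{\rm typ}(r,t,1)=(2^{r+1}+o(1))\,t,\qquad G_{\rm dim}(r,t,1)=(2^{r+2}+o(1))\,t .$$
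For every integer $B$, both gaps are $\Theta(2^rt^{1/B})$, with absolute constants, once $t$ is large in terms of $r$ and $B$ (Theorem 3.1). So the theorem of [3] extends to every bounded dimension, but an exponential loss is unavoidable. For one type, the value $(4+o(1))t$ can also be obtained by applying [16] to the sizes above $1/2$ and [3] to the rest.

For $B=1$ and fixed $t$, the two classes behave differently. Types give a gap of $\Theta(r^{\lfloor t\rfloor})$, while dimension gives $2^{\Omega(\sqrt r)}$ already at $t=2$ (Theorem 3.2). Finally, the exponential loss is not peculiar to the LP. For $B=1$ and sufficiently large $t\ge2r$, a ratio of $2^rt/1000$ in polynomial time would imply NP $\subseteq$ BPP (Theorem 3.3).

All our examples have unit weights and no choice constraints. They are explicit programs; we do not claim them for networks in which paths may be chosen freely.

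## 2. Preliminaries

### 2.1. A common framework for the examples

Write $|H|$ and $\alpha(H)$ for the number of vertices and the independence number of a graph $H$. An *$(r,s)$-labelling* of $H$ gives each vertex $c$ a point $p_c\in\mathbb R^r$ and a set $L_c$ of at most $s$ affine functions, such that:

(L1) each $\ell\in L_c$ maps all the points into $[0,1]$, and $\ell(p_c)=1$;

(L2) for each edge $cc'$, some function in $L_c$ vanishes at $p_{c'}$, or some function in $L_{c'}$ vanishes at $p_c$.

Any proper colouring $c\mapsto p_c\in\{0,1\}^r$ gives an $(r,r)$-labelling: let $L_c$ consist of the coordinate functions that equal 1 at $p_c$. We call such a labelling *cubical*.

The next lemma uses the observation of [2,7] that a full row excludes even the smallest entries, which contribute almost nothing to $t$.

**Lemma 2.1.** *Let $B\ge1$ be an integer. Let $\Pi$ be a program with $N$ columns, unit weights, no choice constraints, capacities $B$, column sums at most $t_0$, and all nonzero entries equal. Let $H$ have an $(r,s)$-labelling, and let $0<\varepsilon<1$. There is a program $H[\Pi]$ of dimension $r$, with unit weights and capacities $B$, such that:*

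(i) *its column sums are at most $t_0+s\binom{N-1}{B-1}+\varepsilon$;*

(ii) *$y^*(H[\Pi])\ge |H|\,y^*(\Pi)/(1+\varepsilon)$;*

(iii) *$\alpha(H)\mathrm{OPT}(\Pi)\le \mathrm{OPT}(H[\Pi])\le\alpha(H)\mathrm{OPT}(\Pi)+(B-1)|H|$.*

*If the labelling is cubical, then $H[\Pi]$ has $r+1$ types.*

**Proof.** Take a disjoint copy $\Pi_c$ of $\Pi$ for each vertex $c$. For each $c$, each $\ell\in L_c$, and each set $J$ of $B$ columns of $\Pi_c$, add a row of capacity $B$. This row has entry 1 on $J$. It has entry $\delta$ on all columns of $\Pi_{c'}$, for each neighbour $c'$ of $c$ with $\ell(p_{c'})=0$. Choose $\delta\in(0,1)$ so small that these $\delta$-entries total at most $\varepsilon$ in every row and column. This gives (i).

Let $\rho$ be the common value of the nonzero entries of $\Pi$. Assign the point $p_c$ to the columns of $\Pi_c$, the constant function $\rho$ to the old rows, and the function $\delta+(1-\delta)\ell$ to each new row. So the dimension is $r$. In the cubical case, the size vectors $(\rho,\ \delta\mathbf 1+(1-\delta)p_c)$ exhibit $r+1$ types.

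An optimal LP solution of $\Pi$, repeated in every copy, loads each new row by at most $B+\varepsilon$. Dividing it by $1+\varepsilon$ gives (ii).

Using an optimal integral solution in the copies indexed by an independent set is feasible, which gives the first inequality of (iii). Conversely, by (L2), the copies in which a feasible solution selects at least $B$ columns form an independent set of $H$. This gives the second. □

We need one family of base programs. Let $\Pi(B,k,N)$ have $N$ columns, split into $\lceil N/k\rceil$ blocks of size at most $k$. Every set of $B+1$ columns within a block has a row of capacity $B$, with entry 1 on that set. The column sums are at most $\binom{k-1}{B}$, and
$$y^*\ge N/2,\qquad \mathrm{OPT}\le B\lceil N/k\rceil. \tag{1}$$

### 2.2. Pools and tail bounds

Our rounding first restricts attention to a random set $\mathcal P$ of columns, called the *pool*. Columns with very different entries in some row should rarely be in the pool together. Write
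$$P(j'\mid j)=\Pr[j'\in\mathcal P\mid j\in\mathcal P].$$
The volume ratio in part (i) below underlies the Danzer–Grünbaum bound on antipodal sets [8] and fractional coverings by homothets [15]. We need a bound on pairwise correlations as well.

**Lemma 2.2.** *Let $0<\lambda\le1$. In both parts, $j\ne j'$ are any two columns with nonzero entries $a,a'$ in a common row of capacity $b$.*

(i) *A program of dimension $r$ has a pool with $\Pr[j\in\mathcal P]\ge(\lambda/2)^r$ for every column, and*
$$P(j'\mid j)\le\max\{0,\,1-|a-a'|/\lambda\}.$$
*If $a+a'>\lambda b$, then also $P(j'\mid j)\le 4aa'/(\lambda^2b)$.*

(ii) *A program with $r$ types has a pool with $\Pr[j\in\mathcal P]=2^{-r}$ for every column, such that $P(j'\mid j)\le 2aa'/(\lambda^2b)$ whenever $a+a'>\lambda b$.*

**Proof.** (i) Let $Q$ be the convex hull of the $v_j$. By passing to its affine hull, we may assume that $Q$ is full-dimensional. (If $Q$ is a point, the pool consists of all columns.) Pick $z$ uniformly from $Q+\lambda Q=(1+\lambda)Q$, and let
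$$\mathcal P=\{j: z\in v_j+\lambda Q\}.$$
Then $\Pr[j\in\mathcal P]=(\lambda/(1+\lambda))^r\ge(\lambda/2)^r$. With $f=v_{j'}-v_j$,
$$P(j'\mid j)=\mathrm{vol}\big(\lambda Q\cap(\lambda Q+f)\big)/\mathrm{vol}(\lambda Q).$$

The first bound is trivial if $a=a'$. Otherwise, the affine function of the row varies by at most $\lambda$ over $\lambda Q$, and changes by $|a-a'|$ along $f$. So every chord of $\lambda Q$ parallel to $f$ has length $h\|f\|$ with $h\le\lambda/|a-a'|$. The fraction of this chord that lies in $\lambda Q+f$ is $\max\{0,1-1/h\}$. Integrating over the chords proves the first bound.

Now suppose $s=(a+a')/\lambda>b\ge1$, and put $\Delta=|a-a'|/\lambda\le s$. Since $s\le s^2$ and $\Delta^2\le\Delta s$,
$$(1-\Delta)s\le s^2-\Delta^2=4aa'/\lambda^2 .$$
Dividing by $s>b$ proves the second bound.

(ii) Let $\varphi(\rho)=\min\{1,\rho/\lambda\}$. Each column $j$ draws a string $z_j\in\{0,1\}^r$ whose $l$th bit is 1 with probability $\varphi(v_{j,l})$. We also draw a uniform $z\in\{0,1\}^r$. All bits are independent. Let $\mathcal P=\{j:z_j=z\}$. Then $\Pr[j\in\mathcal P]=2^{-r}$ and $P(j'\mid j)=\Pr[z_j=z_{j'}]$.

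Put $f=\varphi(a)$, $f'=\varphi(a')$ and $s=f+f'$. Since $a+a'>\lambda$, we have $s\ge1$. Looking only at the bit for the type of the row,
$$P(j'\mid j)\le ff'+(1-f)(1-f')=2ff'-(s-1).$$
Moreover, $s\,(2ff'-(s-1))-2ff'=(s-1)(2ff'-s)\le0$. As the harmonic mean is monotone,
$$P(j'\mid j)\le\frac{2ff'}{f+f'}\le\frac{2aa'}{\lambda(a+a')}\le\frac{2aa'}{\lambda^2b}.\qquad\square$$

Fix an optimal LP solution $x^*$, and discard the columns with $x^*_j=0$. The *members* of a row are the columns with a nonzero entry in it. Following the alteration method of [2,7], we order the members by increasing entry, breaking ties by index.

We use the Chernoff bound in the following form. If $Y$ is a sum of independent $[0,1]$-valued random variables and $\mathrm E[Y]\le\mu$, then $\Pr[Y\ge y]\le(\mathrm e\mu/y)^y$ for all $y>0$.

Suppose the columns are *marked* independently, $j'$ with probability at most $px^*_{j'}$. Let $j$ have entry $a>0$ in a row of capacity $b$, and let $\Lambda_j$ be $a$ plus the entries of the marked members preceding $j$. Dividing these entries by $a$ gives, for $\theta>a$,
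$$\Pr[\Lambda_j>\theta]\le\Big(\frac{\mathrm epb}{\theta-a}\Big)^{(\theta-a)/a}. \tag{2}$$
We also use the elementary inequality
$$q^{\,y-2}\le 2/y\qquad(0<q\le1/2,\ y\ge2). \tag{3}$$

## 3. Results

We give two ways of rounding within a pool. The first works for all $t$ and all integers $B$. The second gives the exact leading constant at $B=1$.

**Lemma 3.1.** *Let $B\ge1$ be an integer, $\pi>0$ and $\kappa\ge1$. Suppose a pool contains each column with probability at least $\pi$. Suppose also that $P(j'\mid j)\le\kappa(1-|a-a'|)$ whenever $j\neq j'$ are members of a row with entries $a,a'$. Then the gap is at most $700(\kappa t)^{1/B}/\pi$.*

**Proof.** Let $p=1/(128\mathrm e(\kappa t)^{1/B})$. Mark each $j$ with probability $px^*_j$, independently of the other marks and of the pool. Let $S$ be the set of marked columns in the pool.

A member of a row is *large* there if its entry exceeds $1/2$, and *small* otherwise. A small member in $S$ is *squeezed* if the row has $B$ large members in $S$ whose entries, together with its own, exceed the capacity $b$. Each row rejects its squeezed members. It also rejects every unsqueezed member $j\in S$ for which the unsqueezed members in $S$, up to and including $j$, total more than $b$.

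We output the columns of $S$ that no row rejects and whose group contains no other marked column. Considering the last output member of each row shows that the output is feasible.

Condition on $j\in S$. We claim that a row in which $j$ has entry $a$ rejects $j$ with probability at most
$$4\kappa a(8\mathrm ep)^B. \tag{4}$$
The large members of the row have total $x^*$-value at most $2b$. If $b<B+1$, then $b\le2B$, and so
$$(2pb)^B/B!\le(2\mathrm epb/B)^B\le(4\mathrm ep)^B. \tag{5}$$

*Case 1: $a\le1/2$.* Squeezing requires $b<B+1$. Each of the $B$ large members involved then has an entry $a'>1-a$, so it is in the pool with conditional probability at most $2\kappa a$. By a union bound over the $B$-sets and (5), $j$ is squeezed with probability at most $2\kappa a(4\mathrm ep)^B$.

Any other rejection implies $\Lambda_j>b$. We have $b-a\ge b/2$ and $(b-a)/a\ge B+(1/a-2)$. So (2) and (3) bound the probability of this by $2a(2\mathrm ep)^B$.

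*Case 2: $a>1/2$ and $b\ge B+1$.* By (2), $\Pr[\Lambda_j>b]\le(2\mathrm ep)^B$.

*Case 3: $a>1/2$ and $b<B+1$.* Let $h$ be the number of other large members in $S$. Let $Y$ be the sum of $\min\{1,2a'\}$ over the entries $a'$ of the other marked members, so that $\mathrm E[Y]\le2pb$.

If $h\ge B$, then $Y\ge B$. If $h\le B-2$ and $j$ is rejected, then $Y>h+2(B-h-1)\ge B$. By the Chernoff bound and (5), rejection with $h\ne B-1$ has probability at most $(4\mathrm ep)^B$.

For $h=B-1$, fix a candidate $J$ for the set of other large members in $S$. Let $\sigma$ be $b$ minus the total entry of $J\cup\{j\}$; then $\sigma\ge1-a$. Unsqueezed small members have entries $a'\le\sigma$, and rejection requires that they total more than $\sigma$. This is impossible if $\sigma=0$, so let $\sigma>0$.

A small member with $a'\le\sigma$ is in the pool with conditional probability at most $\kappa(1-a+a')\le2\kappa\sigma$. So the expected total entry of such members in $S$ is at most $2\kappa\sigma pb$. By Markov's inequality, this total exceeds $\sigma$ with probability at most $2\kappa pb$. That event is independent of the marks on $J$. Summing over $J$, rejection with $h=B-1$ has probability at most
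$$\frac{(2pb)^{B-1}}{(B-1)!}\cdot2\kappa pb\le\kappa B(4\mathrm ep)^B\le\kappa(8\mathrm ep)^B .$$

This proves (4) in all three cases. Summing over the rows, $j$ is rejected with probability at most $4\kappa t(8\mathrm ep)^B\le1/4$. Another column of its group is marked with probability at most $p\le1/4$. Unconditionally, then, $j$ is output with probability at least $\pi px_j^*/2$. The lemma follows, as $256\mathrm e<700$. □

The next proof resolves pairwise conflicts with exponential clocks, as is done for hypergraph matching in [1]. We then show that all remaining conflicts cost only a lower-order term.

**Lemma 3.2.** *Let $t$ exceed a sufficiently large absolute constant, and let $\eta=t^{-1/5}$, $\pi>0$ and $1\le\kappa\le5$. Say that two members $j\ne j'$ of row $i$ clash there if $A_{ij}+A_{ij'}>(1-\eta)b_i$. Suppose a pool contains each column with probability at least $\pi$, and that $P(j'\mid j)\le\kappa A_{ij}A_{ij'}/b_i$ for every such clash. Then the gap is at most $(1+O(\eta))\kappa t/\pi$, with an absolute implied constant.*

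**Proof.** Give each column $j$ an exponential clock of rate $x_j^*$, independently of everything else. Mark $j$ if its clock rings by time $T=(\ln t)/t$. This has probability at most $Tx^*_j$.

The *rivals* of $j$ are the other columns of the pool that clash with $j$ in some row or belong to its group. A marked column of the pool *wins* if its clock rings before those of all its rivals.

Let $D_j$ be the total $x^*$-value of $j$ and its rivals. Then
$$\mathrm E[D_j\mid j\in\mathcal P]\le1+\sum_i\frac{\kappa A_{ij}}{b_i}\sum_{j'}A_{ij'}x^*_{j'}\le1+\kappa t .$$
Given a pool containing $j$, the probability that $j$ wins is $x_j^*\int_0^T\mathrm e^{-\tau D_j}\,\mathrm d\tau$. This is convex in $D_j$, so Jensen's inequality gives
$$\Pr[j\text{ wins}\mid j\in\mathcal P]\ge x_j^*\,\frac{1-1/t}{1+\kappa t}. \tag{6}$$

Call a member $j$ of row $i$ *tiny* there if $\beta=A_{ij}/b_i$ is at most $\eta/3$. The row rejects a tiny member $j$ if $\Lambda_j>\eta b_i$. It rejects a non-tiny member if two other non-tiny members are marked. We output the winners that no row rejects.

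The output satisfies the choice constraints and contains no clashing pair. A row with at most one output member is satisfied, since entries are at most 1. In any other row, there are at most two non-tiny output members. They are contained in a non-clashing pair, so they total at most $(1-\eta)b_i$. The tiny output members total at most $\eta b_i$. Hence the output is feasible.

The non-tiny members of a row have total $x^*$-value at most $3/\eta$. So a non-tiny member is rejected there with probability at most $(3T/\eta)^2/2\le14\beta T^2/\eta^3$.

For a tiny member, the base in (2) is at most $5T/\eta\le1/2$, and the exponent is at least $2\eta/(3\beta)\ge2$. By (3), the rejection probability is at most $(5T/\eta)^2\cdot3\beta/\eta=75\beta T^2/\eta^3$.

These events depend neither on the pool nor on the clock of $j$. The values $\beta$ in column $j$ sum to at most $t$. Therefore
$$\Pr[j\text{ is marked and rejected}\mid j\in\mathcal P]\le Tx_j^*\cdot\frac{75tT^2}{\eta^3}=\frac{x_j^*}{t}\cdot\frac{75\ln^3t}{t^{2/5}}=\frac{x^*_j}{t}\cdot O(\eta).$$
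Subtracting this from (6), we find that $j$ is output with probability at least $(1-O(\eta))\pi x_j^*/(\kappa t)$. □

**Theorem 3.1.** *Let $r\ge1$.*

(i) *For every integer $B\ge1$ and every $t\ge1$, $G_{\rm dim}(r,t,B)\le700\cdot2^rt^{1/B}$. If $t\ge2r$, then*
$$G_{\rm typ}(r,t,B)\ge\tfrac1{90}\min\big\{2^rt^{1/B},\ (t/r)^{1/(B-1)}\big\},$$
*where the second term is omitted for $B=1$.*

(ii) *As $t-r\to\infty$, uniformly in $r$,*
$$(1-o(1))\,2^{r+1}(t-r)\le G_{\rm typ}(r,t,1)\le2^{r+1}t\,\big(1+O(t^{-1/5})\big),$$
$$(1-o(1))\,2^{r+2}(t-r)\le G_{\rm dim}(r,t,1)\le2^{r+2}t\,\exp\big(O(rt^{-1/5})\big).$$

**Proof.** (i) The upper bound follows from Lemma 2.2(i) with $\lambda=1$ and Lemma 3.1 with $\kappa=1$.

For the lower bound, let $H$ be the complete graph on $\{0,1\}^{r-1}$, with its cubical labelling. Set
$$k=1+\Big\lfloor\frac B{\mathrm e}\Big(\frac t2\Big)^{1/B}\Big\rfloor,\qquad N=1+\Big\lfloor\frac{B-1}{\mathrm e}\Big(\frac t{2r}\Big)^{1/(B-1)}\Big\rfloor,$$
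except that $N=2^rk$ if $B=1$. Using $\binom mh\le(\mathrm em/h)^h$ and $t\ge 2r$, we get $\binom{k-1}B\le t/2$ and $(r-1)\binom{N-1}{B-1}<t/2$.

So for small $\varepsilon$, the program $H[\Pi(B,k,N)]$ has $r$ types and column sums at most $t$. By (1) and Lemma 2.1, its LP optimum is at least $2^{r-2}N/(1+\varepsilon)$. Its integer optimum is at most
$$B\lceil N/k\rceil+(B-1)2^{r-1}\le BN/k+B2^r.$$
Letting $\varepsilon\to0$ gives $G_{\rm typ}\ge\frac18\min\{2^rk/B,\ N/B\}$. Finally, $k/B\ge t^{1/B}/(2\mathrm e)$, and $N/B\ge(t/r)^{1/(B-1)}/(4\mathrm e)$ if $B\ge2$. The bound follows, as $32\mathrm e<90$.

(ii) For the upper bounds, apply Lemma 3.2 to the pools of Lemma 2.2 with $\lambda=1-t^{-1/5}$. For types we have $(\pi,\kappa)=(2^{-r},2/\lambda^2)$. For dimension we have $(\pi,\kappa)=((\lambda/2)^r,4/\lambda^2)$.

For the lower bounds, let $q$ be the largest prime with $q+1<2(t-r)$. By the prime number theorem, $q=(2-o(1))(t-r)$. Let $\Pi$ be the projective-plane example of [2,16]. Its columns are the lines and its rows are the points of a plane of order $q$. Capacities are 1, and each incidence has entry $\rho=1/2+\varepsilon$.

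Any two lines meet, so $\mathrm{OPT}(\Pi)=1$. Giving every line the value $1/(\rho(q+1))$ shows that $y^*(\Pi)\ge q/\rho$.

Apply Lemma 2.1 with the complete graphs on $\{0,1\}^{r-1}$ and on $\{0,1\}^r$. In both cases the column sums are at most $\rho(q+1)+r+\varepsilon\le t$, for small $\varepsilon$. Letting $\varepsilon\to0$, the first program gives $G_{\rm typ}(r,t,1)\ge2^rq$, and the second gives $G_{\rm dim}(r,t,1)\ge2^{r+1}q$. □

For an integer $B\ge2$, part (i) shows that $\lceil\log_2t\rceil$ types already force a gap of $\Omega((t/\log t)^{1/(B-1)})$. Up to the logarithm, this matches the upper bound of [7] for arbitrary matrices.

We next keep $t$ small and let $r$ grow.

**Theorem 3.2.**

(i) *For every fixed $t\ge1$, $G_{\rm typ}(r,t,1)=\Theta(r^{\lfloor t\rfloor})$ as $r\to\infty$.*

(ii) *There is a constant $K_0$ such that $G_{\rm dim}(r,t,1)\ge(t/4)\,2^{\sqrt{rt}/24}$ whenever $t\ge2$ and $r\ge K_0t$.*

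**Proof.** (i) Let $s=\lfloor t\rfloor$ and $\theta=t/(s+1)\in[1/2,1)$. The *pattern* of a column is the set of types in which it has an entry above $\theta$. A pattern has at most $s$ elements. Choose a set of at most $s$ types uniformly at random, and let the pool consist of the columns with that pattern.

Two members of a row that have the same pattern satisfy $|a-a'|\le\theta$. So Lemma 3.1 applies with $\kappa=1/(1-\theta)$ and $1/\pi=\sum_{h\le s}\binom rh$. This gives the upper bound.

For the lower bound, list the $s$-subsets of $[r]$ as $Z_1,\dots,Z_N$. Put $\delta_k=(2N)^{k-N-1}$ for $0\le k\le N$. Column $k\in[N]$ has size $1-\delta_k$ in the types of $Z_k$, and size $2\delta_{k-1}$ in the other types. For each $k$ and each $l\in Z_k$, create a row of type $l$ and capacity 1. Its members are $k$ and all $k'>k$ with $l\notin Z_{k'}$.

Column $k$ sums to at most $s(1-\delta_k)+2sN\delta_{k-1}=s$. Each row sums to at most 2, so $y^*\ge N/2$. For $k<k'$, pick $l\in Z_k\setminus Z_{k'}$. In the corresponding row, these two columns total $1-\delta_k+2\delta_{k'-1}>1$. Hence $\mathrm{OPT}=1$, and the gap is at least $\frac12\binom rs$.

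(ii) We use the embedding with which Kahn and Kalai [11] disproved Borsuk's conjecture. Let $m$ be four times a prime. The Frankl–Wilson theorem [9], in the form used in [11], states that a family of $(m/2)$-subsets of $[m]$, no two of which meet in exactly $m/4$ elements, has at most $2\binom{m-1}{m/4-1}$ members.

Let $H_m$ be the graph on the vectors in $\{\pm1\}^m$ with coordinate sum zero, in which orthogonal vectors are adjacent. By the theorem and Stirling's formula, $|H_m|/\alpha(H_m)\ge2^{m/6}$ for large $m$.

Label a vertex $c$ with $p_c=cc^{\mathrm T}\in\mathbb R^{m^2}$ and with the single function $X\mapsto c^{\mathrm T}Xc/m^2$. The value of this function at $p_{c'}$ is $(c^{\mathrm T}c')^2/m^2$. So this is an $(m^2,1)$-labelling.

Let $s=\lfloor t/2\rfloor\ge t/4$. For large $K_0$, Bertrand's postulate provides a large admissible $m$ with $\frac12\sqrt{r/s}<m\le\sqrt{r/s}$. Let $H$ be the graph on $s$-tuples of vertices of $H_m$, with two tuples adjacent if they are adjacent in some coordinate. Every projection of an independent set is independent, so
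$$|H|/\alpha(H)\ge2^{sm/6}\ge2^{\sqrt{rt}/24}.$$
Concatenating the labels gives an $(sm^2,s)$-labelling of $H$, and $sm^2\le r$.

Apply Lemma 2.1 to $H$ and $\Pi(1,k,k)$, where $k=\lceil t/2\rceil$. The column sums are at most $k-1+s+\varepsilon\le t$, for small $\varepsilon$. By (1), the base program has $y^*\ge t/4$ and $\mathrm{OPT}=1$. Letting $\varepsilon\to0$ completes the proof. □

For fixed $r$, and given the points $v_j$, the roundings behind Theorem 3.1 run in randomized polynomial time and achieve their ratios in expectation. (The continuous random variables can be discretized with negligible loss.) To show that their order is optimal at $B=1$, we use two known results.

(H1) [12] For every $\varepsilon>0$, it is NP-hard to distinguish graphs $F$ with $\alpha(F)\ge(1-1/\sqrt2-\varepsilon)|F|$ from those with $\alpha(F)\le\varepsilon|F|$.

(H2) [14, Theorems 3.1 and 4.1, with arity 6 and $\varepsilon=0.1$] Let $R$ be a sufficiently large prime. Consider a family of sets of size at most $6R$, given together with an integer $M$. Unless NP $\subseteq$ BPP, no polynomial-time algorithm distinguishes families with at least $0.9M$ pairwise disjoint members from families with at most $2.2M/R$.

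**Theorem 3.3.** *There is a constant $K_1$ such that the following holds for all fixed $r\ge1$ and $t\ge\max\{2r,K_1\}$. Unless* NP $\subseteq$ BPP*, no polynomial-time algorithm approximates programs with $r$ types, unit weights, unit capacities and column sums at most $t$ within a factor $2^rt/1000$. This holds even if the types and size vectors are given.*

**Proof.** Choose a prime $R$ with $t/24<R\le t/12$. Write an instance of (H2) as a program $\Pi$ with entries in $\{0,1\}$ and unit capacities. Its column sums are at most $t/2$.

Deciding whether $\mathrm{OPT}(\Pi)\ge0.9M$ is a problem in NP. So by (H1), we can compute a graph $F$ with $\alpha(F)\ge|F|/4$ if this inequality holds, and with $\alpha(F)\le2^{1-r}|F|$ otherwise.

Let $H$ be the tensor product of $F$ with the complete graph on $\{0,1\}^{r-1}$. That is, $(f,z)$ and $(f',z')$ are adjacent when $ff'$ is an edge of $F$ and $z\ne z'$. The second coordinate gives a cubical labelling. Since $r-1<t/2$, Lemma 2.1 yields, in polynomial time, a program with $r$ types, column sums at most $t$, and optimum exactly $\alpha(H)\mathrm{OPT}(\Pi)$.

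In the first case of (H2), $\alpha(H)\ge2^{r-1}\alpha(F)\ge2^r|F|/8$.

In the second case, consider an independent set of $H$. The vertices $f$ that occur in it with two or more values of $z$ are independent in $F$. Hence $\alpha(H)\le|F|+2^{r-1}\alpha(F)\le2|F|$.

The resulting bounds on the optimum differ by a factor of at least
$$\frac{2^r}{16}\cdot\frac{0.9R}{2.2}>\frac{2^rt}{1000},$$
so such an approximation algorithm would contradict (H2). □

Theorems 3.1 and 3.3 thus determine both the gap and the best polynomial-time ratio, up to absolute constants, for $B=1$ and large $t\ge2r$. We have not determined $G_{\rm dim}(r,t,1)$ when $t$ is much smaller than $r$, nor the leading constants for $B\ge2$.
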